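# Minimax Regret of Nonstationary Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ two-armed bandits played in parallel for $T$ rounds. The baseline rewards form an arbitrary matrix of rank at most $r$ with entries bounded by $L\le\infty$, the noise level is $\sigma$, and treatment effects do not change over time. We propose Rotating Control Bandits, in which two random teams of agents take turns as each other's synthetic controls. For a common effect and $T<N$, the regret after one initial round is $O(\sigma\sqrt{NT}+L\sqrt{Nr})$. This improves the bound in *Nonstationary Latent Bandits*, which is at best of order $(NT)^{2/3}$, and we prove the $\sqrt{NT}$ lower bound conjectured there. For agent-specific effects, we show that the minimax regret is

$$\Theta\Big(N\min\{T,\sigma\sqrt T\}+N\min\{r,L\sqrt r\}+r\min\{T,L\sqrt T\}\Big)$$

for all panel shapes, with universal constants and no logarithmic factors. No margin, incoherence or singular value condition is needed.

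## 1 Introduction

Many bandit applications make the same decision for a large population at once. Rewards move with unobserved conditions shared across the population, and these movements can be much larger than the effect of the decision.

**Example 1: Store promotions.** A retailer decides each day which stores run a promotion. Weather and holidays shift sales far more than the promotion does.

**Example 2: Trade execution.** A fund chooses one of two execution rules for each stock. Market and sector factors dominate the measured returns.

The paper *Nonstationary Latent Bandits* (henceforth NLB) models such problems by a low-rank agent-time reward matrix. Its algorithm, DCMAB, combines matrix completion with epsilon-greedy exploration. Two obstacles stand between this approach and optimal regret.

**Challenge 1: No permanent control group.** Every agent must learn, so the rewards that could reveal the latent factors also contain unknown treatment effects.

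**Challenge 2: Unrestricted factors.** A factor may be weak, appear late, or affect a single agent. Some baselines cannot be inferred from the other agents, and the learner is not told which.

**Contributions.** There are four.

First, we improve Theorem 1 of NLB. The exponent of $NT$ falls from $2/3$ to $1/2$, the margin condition is removed, and neither $r$ nor $L$ multiplies $\sqrt{NT}$ (Theorem 1).

Second, we treat agent-specific effects for all $N$ and $T$ (Theorem 2). Even with unbounded baselines the regret is $O\{\sigma N\sqrt T+r(N+T)\}$, whereas every method that learns each agent separately has regret $\Omega(NT)$.

Third, we prove matching lower bounds, which answers an open question of NLB (Theorem 3).

Finally, we give a variant that knows neither $r$ nor $L$ and has gap-dependent logarithmic regret (Theorem 4).

## 2 Related Work

**Bandits with an arbitrary baseline.** One agent in our model is a semiparametric bandit (Krishnamurthy et al., 2018; Kim et al., 2025), and also a stochastically constrained adversarial bandit (Wei & Luo, 2018). For bounded noise, running Tsallis-INF (Zimmert & Seldin, 2021) on each agent gives $O\{(L+\sigma)N\sqrt T\}$, and $O\{\sum_i(L+\sigma)^2\log T/\Delta_i\}$ for gaps $\Delta_i$. These are the strongest earlier guarantees we know for agent-specific effects without conditions on the factors. We replace $L+\sigma$ by $\sigma$ in the leading term of each.

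**Panel methods in bandits.** Apart from NLB, the closest work is Farias et al. (2022). They obtain $O(r\sqrt T\log T)$ for one experimental unit, using $\Omega(T)$ donors that are never treated, with constants polynomial in the size of the factors. We borrow their idea of removing the donors' principal components, which builds on synthetic control (Abadie et al., 2010; Amjad et al., 2018). Duan et al. (2024) study a different matrix completion bandit, in which entries are requested repeatedly at random.

**Treatment effects in low-rank panels.** Farias et al. (2021) and Mehrotra et al. (2026) prove estimation guarantees under signal strength conditions, but do not study regret. Agarwal et al. (2021) show that a synthetic control typically exists. Our quantitative version uses the leverage score argument of Cohen et al. (2015).

**Sequential decision rules.** We use three further known ideas: stopping on a cumulative difference (Vogel, 1960), exploring in inverse proportion to the estimated gap (Abe & Long, 1999), and switching permanently to a robust mode when a check fails (Bubeck & Slivkins, 2012).

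## 3 Framework

In round $t\le T$, the learner uses all earlier observations to choose $a_{i,t}\in\{0,1\}$ for every agent $i\le N$. It then observes $R_{i,t}=R_{i,t}(a_{i,t})$, where

$$R_{i,t}(a)=b_{i,t}+a\tau_i+\varepsilon_{i,t}(a).$$

**A 1** (Baseline). The fixed matrix $B=(b_{i,t})$ has rank at most $r$, where $1\le r\le\min(N,T)$. Also $|b_{i,t}|\le L$ with $L\in[1,\infty]$, and $|\tau_i|\le1$.

**A 2** (Noise). The pairs $(\varepsilon_{i,t}(0),\varepsilon_{i,t}(1))$ are independent across $(i,t)$ and of the learner's coins. Each coordinate has mean zero, second moment at most $\sigma^2$, and fourth moment at most $16\sigma^4$.

Every $\sigma$-sub-Gaussian variable satisfies these moment bounds. A random baseline that is independent of the noise and the coins is covered by conditioning.

**A 3** (Cohorts). The agents form $G$ known cohorts of size $g=N/G$, and $\tau_i$ is constant on each cohort.

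Theorem 1 of NLB is written for a common effect, which is $G=1$. Its algorithm and experiments use agent-specific effects, which is $G=N$. In the latter case A3 is no restriction.

With $\Delta_i=|\tau_i|$, the dynamic regret is

$$\mathcal R=\sum_{i=1}^N\sum_{t=1}^T\Delta_i\,\mathbf I\{a_{i,t}\ne\mathbf I(\tau_i>0)\}.$$

Let $\mathcal R^+$ be the same sum over $t\ge2$. Round one costs every policy at least $\frac12\sum_i\Delta_i$ in expectation under one of $\pm\tau$. Algorithms 1 and 2 pay exactly this amount, as DCMAB does in each burn-in round.

We write $\phi(x)=\min(x,L\sqrt x)$ and $\Lambda=L+\sigma$. The map $\mathrm{clip}$ truncates to $[-1,1]$. The letters $c,C$ denote positive universal constants.

## 4 Rotating Control Bandits

### 4.1 Effect Estimation with Rotating Controls

Assign each agent to team 1 or team 2 by a fair coin. After round one, time is divided into epochs. Epoch $k\ge1$ consists of two blocks of $n_k=2^{k+7}$ rounds, and we put $\nu_k=gn_k$. In block $j$, team $j$ *tests*. The agents of the other team are *donors*, and each holds one arm throughout the block. A donor's unknown effect therefore adds only a constant to its row.

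Let $Y$ be the donors' reward matrix in a block of length $n$. Restrict the quadratic form $v\mapsto\|Yv\|^2$ to $\mathbf 1^\perp\subset\mathbb R^n$. Let $Q$ be the orthogonal projection onto $n/2$ eigenvectors with the smallest eigenvalues, with ties broken by a fixed rule. If there are no donors, the form is zero. Discarding half of all directions avoids any singular value threshold.

For agent $i$, write $Q_i$ for the projection of its test block. Write $a_i,y_i,b_i,\varepsilon_i\in\mathbb R^n$ for its actions, rewards, baseline and realized noise in that block. Summing over one cohort, define

$$J=\sum_i\|Q_ia_i\|^2,\qquad \widetilde\tau=J^{-1}\sum_i\langle Q_ia_i,y_i\rangle.\tag{1}$$

### 4.2 Rotating Control Algorithms

**Algorithm 1: Rotating Control Bandits (RCB)**

**Input:** cohorts, rank bound $r$, threshold $h\ge64$.

In round one, draw all arms by fair coins. Each cohort starts *awake*, with level $\eta=h$ and estimate $\widehat\tau=\mathrm{clip}\{\frac2g\sum_i(2a_{i,1}-1)R_{i,1}\}$. Let $k_*$ be the first epoch with $n_k\ge4r$. In epoch $k$, each cohort proceeds as follows.

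- **Step 1.** If $k=k_*$, wake up.
- **Step 2.** If asleep, play $\mathbf I(\widehat\tau>0)$ throughout the epoch and skip the remaining steps.
- **Step 3.** Put $m_k=\min(\nu_k/2,\,2\eta/|\widehat\tau|)$. Each member plays $\mathbf I(\widehat\tau>0)$, except that in each round of its test block it independently plays the other arm with probability $m_k/\nu_k$.
- **Step 4.** Call the epoch *informative* if $J\ge m_k/8$. If it is not, leave the state unchanged.
- **Step 5.** If it is informative, set $\widehat\tau=\mathrm{clip}(\widetilde\tau)$. Then fall asleep if $m_k|\widehat\tau|\ge\eta$.

An agent whose baseline is not explained by the donors may fall asleep on the wrong arm. This is costly when $T\gg N$, so the second algorithm monitors the residuals.

**Algorithm 2: Monitored RCB, for $g=1$**

Set $h=64\{\phi(r)+\sigma\sqrt T\}$, $H=64\Lambda\sqrt T$ and $\theta=hH/T$. Let $k_{**}$ be the first epoch with $n_k\ge\max(4r,\sqrt T)$. Run Algorithm 1 with two changes.

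- Every agent also wakes up at the start of epoch $k_{**}$.
- In an informative epoch $k\ge k_{**}$, an agent with no earlier alarm raises an *alarm* if $\|Q_i(y_i-\widetilde\tau a_i)\|^2>\theta n_k$. It then skips Step 5 in that epoch and uses $\eta=H$ thereafter.

*Remark 1.* If $L=\infty$, no alarm occurs. Both algorithms need only two eigendecompositions per epoch, hence $O(\log T)$ in total.

## 5 Regret Analysis

**Theorem 1** (Regret Bound for RCB). *Assume A1–A3 with $L<\infty$, and take $h=64\{\sigma\sqrt{gT}+L\sqrt{gr(1+T/N)}\}$. Then Algorithm 1 satisfies*

$$\mathbb E\mathcal R^+\le C\sqrt G\,\big\{\sigma\sqrt{NT}+L\sqrt{r(N+T)}\big\}.$$

The proof is in Appendix A.2. For comparison, NLB assumes $T<N$, boundedness and a margin condition, and states a bound of order

$$\frac{N^{1-\omega}T^{1-\alpha}}{\sqrt{\log(N+T)}}+S\log(N)\,N^{2\omega}T^{1/2+\alpha},\qquad 0<\omega,\alpha<\tfrac12,$$

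where $S$ is noise variance times rank. We read this as excluding the unavoidable burn-in cost. The geometric mean of the two terms with weights $2/3$ and $1/3$ is at least $(S/2)^{1/3}(NT)^{2/3}$, whatever $\omega$ and $\alpha$ are. With $G=1$ and $T<N$, Theorem 1 gives $O(\sigma\sqrt{NT}+L\sqrt{Nr})$.

**Theorem 2** (Regret Bound for Monitored RCB). *Under A1 and A2, with arbitrary agent-specific effects, Algorithm 2 satisfies*

$$\mathbb E\mathcal R\le C\big\{\sigma N\sqrt T+N\phi(r)+r\phi(T)\big\}.$$

The proof is in Appendix A.3. The first term is the cost of $N$ stationary bandits. The second pays for the first $O(r)$ rounds, in which low rank imposes no constraint. The third pays for $O(r)$ agents that have no good synthetic control.

**Theorem 3** (Lower Bound). *Let $T\ge2$. For every policy there is an instance satisfying A1–A3, with Gaussian or zero noise, on which*

$$\mathbb E\mathcal R^+\ge c\big\{\min(NT,\sigma\sqrt{GNT})+G\phi(gr)+\mathbf I(g=1)\,r\phi(T)\big\}.$$

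*If $g=1$ and each agent uses only its own history, there is a noiseless instance of rank at most one with $\mathbb E\mathcal R^+\ge cN\phi(T)$.*

The proof is in Appendix A.4. Since regret never exceeds $NT$, Theorems 2 and 3 give the minimax rate in the abstract. Likewise, Theorem 1 is optimal up to a constant when $T\le N$ and $L\le\sqrt{gr}$. The case $G=1$ establishes, in the minimax sense, the $\sqrt{NT}$ dependence that NLB conjectured.

The last statement separates our algorithm from all agent-by-agent methods. For example, take $N=T$, $r=\sigma=1$ and $L\ge\sqrt T$. Those methods have worst-case regret of order $T^2$, while Algorithm 2 has regret $O(T^{3/2})$.

## 6 Extensions

At a logarithmic cost, the same design adapts to $r$, $L$ and the gaps. Put $\kappa=2\sqrt{\log(2T)}$.

**Algorithm 3: Adaptive RCB**

Play any arms in round one, and use the teams, epochs and projections of Section 4.1. An uncommitted agent plays arm 0 as a donor and uses fair coins in its test block. Let $\xi=2a_i-\mathbf 1$. At the end of the epoch, the agent commits forever to arm $\mathbf I(\langle\xi,Q_iy_i\rangle>0)$ if

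$$|\langle\xi,Q_iy_i\rangle|>\kappa\big(\|Q_iy_i\|+2\sigma\sqrt{n_k}\big).$$

Committed agents continue to serve as donors.

**Theorem 4** (Regret Bound for Adaptive RCB). *Assume A1 and A2 with $\sigma$-sub-Gaussian noise. Let $\psi_i(s)=\min(\Delta_iT,\kappa^2s^2/\Delta_i)$, with $\psi_i=0$ if $\Delta_i=0$. Then Algorithm 3 satisfies*

$$\mathbb E\mathcal R\le C\Big[\sum_i\psi_i(\sigma)+r\max_i\psi_i(L)+\kappa N\{\phi(r)+\sigma\sqrt r+\kappa\}\Big].$$

The proof is in Appendix A.5. Since $\psi_i(s)\le\min(T,\kappa s\sqrt T)$, this is within a factor $O(\log 2T)$ of the minimax rate.

*Remark 2.* Suppose a margin condition holds: for some $0<\gamma<1$, only $O(Nx^\gamma)$ agents have $0<\Delta_i\le x$. Splitting the gaps dyadically from $\kappa\sigma/\sqrt T$ bounds the first sum by $O\{N(\kappa\sigma)^{1+\gamma}T^{(1-\gamma)/2}\}$.

## 7 Discussion and Open Questions

With agent-specific effects, low-rank nonstationarity adds $N\phi(r)+r\phi(T)$ to the stationary minimax rate. Three questions remain. For shared effects, our bounds need not match when $T>N$ or $L>\sqrt{gr}$. We do not know whether adapting to $r$ must cost a logarithm. Contextual or drifting effects need another idea, because a donor can no longer hold one arm cheaply. The results here are theoretical, and the constants have not been optimized.

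## References

- Abadie, Diamond & Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA*.
- Abe & Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, Shah, Shen & Song (2021). On robustness of principal component regression. *JASA*.
- Amjad, Shah & Shen (2018). Robust synthetic control. *JMLR*.
- Bubeck & Slivkins (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.
- Cohen, Lee, Musco, Musco, Peng & Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- Duan, Li & Xia (2024). Online policy learning and inference by matrix completion. arXiv:2404.17398.
- Farias, Li & Peng (2021). Learning treatment effects in panels with general intervention patterns. arXiv:2106.02780.
- Farias, Moallemi, Peng & Zheng (2022). Synthetically controlled bandits. arXiv:2202.07079.
- Kim, Kim & Oh (2025). Experimental design for semiparametric bandits. *COLT*.
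- Krishnamurthy, Wu & Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
- Mehrotra, Tran, Vu & Zampetakis (2026). Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.
- NLB. *Nonstationary Latent Bandits*. Manuscript.
- Vogel (1960). An asymptotic minimax theorem for the two armed bandit problem. *Ann. Math. Statist.*
- Wei & Luo (2018). More adaptive algorithms for adversarial bandits. *COLT*.
- Zimmert & Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## A Proofs

For the upper bounds, complete the last epoch with zero baseline and zero noise. This preserves the rank and can only increase regret. Every epoch then has $n_k\le CT$.

Let $\mathcal F_k$ contain the teams and the history before epoch $k$. Let $\mathcal G_k$ also contain the donors' rewards in both blocks of epoch $k$. Actions within an epoch do not depend on that epoch's rewards. Hence, given $\mathcal G_k$, the projections are fixed, and the testers' coins and noise are independent with their original laws.

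### A.1 Three Lemmas

For a set $I$ of agents, let $\Pi^I$ be the orthogonal projection in $\mathbb R^I$ onto the column space of the submatrix $B_I$ with rows $I$. Let $D_i$ be the team not containing $i$, and put $\ell_i=\Pi^{D_i\cup\{i\}}_{ii}$. Call $i$ *regular* if $\ell_i\le1/2$.

**Lemma 1** (Donors). *We have $\mathbb E\sum_i\ell_i\le2r$, so the expected number of irregular agents is at most $4r$. If $i$ is regular and $n=n_k\ge4r$, then*

$$\mathbb E(\|Q_ib_i\|^2\mid\mathcal F_k)\le\sigma^2(2n+16N\ell_i).$$

*Proof.* Let $I$ be a uniformly random set of agents. The law of $D_i\cup\{i\}$ is that of $I$ given $i\in I$. Thus $\mathbb E\sum_i\ell_i=2\,\mathbb E\operatorname{tr}\Pi^I\le2r$.

Fix a regular $i$, and write $D=D_i$, $Q=Q_i$ and $\Pi=\Pi^{D\cup\{i\}}$. Since $\Pi$ fixes every column of $B_{D\cup\{i\}}$, row $i$ of $B$ is the combination of the donor rows with weights $w_j=\Pi_{ij}/(1-\ell_i)$. Since $\sum_j\Pi_{ij}^2=\ell_i$,

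$$\|w\|^2=\ell_i/(1-\ell_i)\le2\ell_i\le1.$$

Restricted to the block, $Y=B_D+d\mathbf 1^\top+E$, where $E$ is the realized donor noise and $d$ is some vector. The subspace $V=\mathbf 1^\perp\cap\ker B_D$ has dimension at least $n-1-r$, and $Y=E$ on $V$. The form $\|Yv\|^2$ on $V$ therefore has trace at most $\|E\|_F^2$. Its $(n/2)$-th smallest eigenvalue is then at most $\|E\|_F^2/(n/2-r)$. By Courant–Fischer, the same bound holds on $\mathbf 1^\perp$. Together with $Q\mathbf 1=0$, this gives

$$Qb_i=QY^\top w-QE^\top w,\qquad \|QY^\top w\|^2\le4\|w\|^2\|E\|_F^2/n.\tag{2}$$

Given $\mathcal F_k$, we have $\mathbb E\|E\|_F^2\le Nn\sigma^2$ and $\mathbb E\|E^\top w\|^2\le n\sigma^2$. The claim follows. ∎

Define $v_i=\sigma^2(3+4N\ell_i/r)$ for regular agents and $v_i=\Lambda^2$ otherwise. We always have $\|Q_ib_i\|^2\le n_kL^2$. So for $k\ge k_*$,

$$\sigma^2+\mathbb E(\|Q_ib_i\|^2\mid\mathcal F_k)/n_k\le v_i,\qquad \mathbb E\sum_{i\text{ regular}}v_i\le11N\sigma^2.\tag{3}$$

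**Lemma 2** (One epoch). *Suppose a cohort explores as in Step 3 with an $\mathcal F_k$-measurable $m\in[128,\nu_k/2]$. Put*

$$U=\sum_i\langle Q_ia_i,b_i+\varepsilon_i\rangle,\qquad s_k^2=\sigma^2+\nu_k^{-1}\sum_i\|Q_ib_i\|^2.$$

*Then $s_k\le\Lambda$ and, given $\mathcal G_k$,*

$$\mathbb P(J<m/8)\le\tfrac18,\qquad \mathbb EU^2\le ms_k^2,\qquad \mathbb P(J\ge m/8,\ |\widetilde\tau-\tau|\ge x)\le\frac{64s_k^2}{mx^2}.$$

*Proof.* Let $p=m/\nu_k$ and $v=p(1-p)$. Since $Q_i\mathbf 1=0$, we may replace $a_i$ by its centered version $\bar a_i$. Its coordinates are independent, with variance $v$ and fourth moment at most $v$. Thus $\mathbb EJ=v\nu_k/2\in[m/4,m/2]$. For each agent,

$$\operatorname{Var}(\bar a^\top Q\bar a)=\sum_tQ_{tt}^2\operatorname{Var}(\bar a_t^2)+2v^2\sum_{t\ne t'}Q_{tt'}^2\le v\operatorname{tr}Q.$$

Hence $\operatorname{Var}J\le\mathbb EJ$, and Chebyshev's inequality gives $\mathbb P(J<m/8)\le4/\mathbb EJ\le1/8$.

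The summands of $U$ are independent and centered, and the noise is centered given the actions. So $\mathbb EU^2\le v\sum_i\|Q_ib_i\|^2+\sigma^2\mathbb EJ\le ms_k^2$. The last claim follows from $\widetilde\tau-\tau=U/J$. ∎

Algorithms 1 and 2 always have $m_k\ge128$. From now on we condition on the teams, and average over them only when summing over cohorts.

Fix a cohort with gap $\Delta>0$. Let $e_k=|\widehat\tau-\tau|\le2$ at the start of epoch $k$. Let $\mathcal R_k$ be the cohort's regret in epoch $k$, and let $\mathcal V_k$ be the event that the epoch is informative.

**Lemma 3** (A run of epochs). *Let $\Omega_{k_0}\supseteq\dots\supseteq\Omega_{k_1+1}$ with $\Omega_k\in\mathcal F_k$. Suppose that the cohort starts epoch $k_0$ awake on $\Omega_{k_0}$, and that no wake-up is scheduled in epochs $k_0+1,\dots,k_1$. Suppose there are constants $\eta,s$ such that, for $k_0\le k\le k_1$:*

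1. *on $\Omega_k$, the level in epoch $k$ is $\eta$;*
2. *on $\Omega_{k+1}$, epoch $k$ raises no alarm;*
3. *if $\Omega_k$ holds and the cohort is awake, then $\mathbb P(\Omega_{k+1},\mathcal V_k,e_{k+1}\ge x\mid\mathcal F_k)\le s^2/(m_kx^2)$ for all $x>0$.*

*Put $q_k=\sup_{x\ge\Delta/2}x\,\mathbb P(\Omega_k,e_k\ge x)$ and $p_0=\mathbb P(\Omega_{k_0})$. Then*

$$\Gamma:=\sum_{k=k_0}^{k_1}\mathbb E(\mathcal R_k\mathbf I_{\Omega_k})+\sum_{k=k_0}^{k_1+1}\nu_kq_k\le C\big\{\nu_{k_0}q_{k_0}+p_0(\eta+\nu_{k_1}s^2/\eta)\big\}.$$

*Proof.* Let $\mathcal W_k$ be the event that $\Omega_k$ holds and the cohort is awake in epoch $k$. For $k=k_1+1$, ignore any scheduled wake-up.

*Exploration counts double.* Let $k<k'\le k_1$ be successive epochs in which $\mathcal W\cap\mathcal V$ holds. The estimate adopted in epoch $k$ is still held at the start of $k'$. It satisfies $m_k|\widehat\tau|<\eta$, because the cohort stayed awake. Hence $m_{k'}\ge2m_k$.

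Along such a sequence, the values $\min(m_k/\mu,\mu/m_k)$ sum to at most 4 for any $\mu>0$. An awake epoch is informative with conditional probability at least $7/8$. Therefore

$$\mathbb E\sum_{k=k_0}^{k_1}\mathbf I_{\mathcal W_k}\min(m_k/\mu,\mu/m_k)\le5p_0.\tag{4}$$

*Errors while asleep.* Fix $x\ge\Delta/2$. If the cohort falls asleep in epoch $k$ with $e_{k+1}\ge x$, then $\eta/m_k\le\Delta+e_{k+1}\le3e_{k+1}$. By condition 3, this happens together with $\Omega_{k+1}$ with conditional probability at most

$$\frac{s^2}{m_k\max\{x,\eta/(3m_k)\}^2}=\frac{3s^2}{\eta x}\min(m_k/\mu,\mu/m_k),\qquad \mu=\frac{\eta}{3x}.$$

Summing with (4) gives, for every $k$,

$$x\,\mathbb P(\Omega_k\setminus\mathcal W_k,\ e_k\ge x)\le15p_0s^2/\eta.\tag{5}$$

*Errors while awake.* Let $\bar q_k=\sup_{x\ge\Delta/2}x\,\mathbb P(\mathcal W_k,e_k\ge x)$. The event $\mathcal W_{k+1}\cap\{e_{k+1}\ge x\}$ requires $\mathcal W_k$ and one of three cases.

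- The epoch is uninformative and $e_k\ge x$. This has probability at most $\bar q_k/(8x)$.
- We have $e_k\ge8x$. This also has probability at most $\bar q_k/(8x)$.
- The epoch is informative, $\Omega_{k+1}$ holds, $e_k<8x$ and $e_{k+1}\ge x$.

In the third case the old estimate has $|\widehat\tau|<10x$, so $1/m_k\le2/\nu_k+5x/\eta$. By condition 3, this case has probability at most $p_0[\min\{1,2s^2/(\nu_kx^2)\}+5s^2/(\eta x)]$. Using $\min(1,y^2)\le y$ and $\nu_{k+1}=2\nu_k$, we obtain

$$\nu_{k+1}\bar q_{k+1}\le\tfrac12\nu_k\bar q_k+p_0\big(4s\sqrt{\nu_k}+10\nu_ks^2/\eta\big).$$

Sum over $k$, use $s\sqrt{\nu_{k_1}}\le\eta+\nu_{k_1}s^2/\eta$, and add the contribution of (5). This bounds $\sum_k\nu_kq_k$ as claimed.

*Regret.* An epoch costs at most $2\nu_k\Delta$. So the event $\Omega_k\cap\{e_k\ge\Delta/2\}$ contributes at most $4\nu_kq_k$. If $e_k<\Delta/2$, the greedy arm is optimal and the conditional expected cost is $\Delta m_k\mathbf I_{\mathcal W_k}$, where $m_k\le4\eta/\Delta$. By (4) with $\mu=4\eta/\Delta$, these costs total at most $20p_0\eta$. ∎

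### A.2 Proof of Theorem 1

Unless stated otherwise, each $\Omega_k$ is the sure event.

**Initial epochs.** Both Theorem 1 and Algorithm 2 use $h\ge\phi(gr)+\sigma\sqrt{gT}$. We claim that this implies

$$\sum_{k<k_*}\mathbb E\mathcal R_k+\nu_{k_*}q_{k_*}\le Ch.\tag{6}$$

Terms for epochs that are never reached are omitted. Note that $\nu_{k_*}\le Cgr$.

If $L>\sqrt{gr}$, then $h\ge gr$, and (6) follows from $\mathcal R_k\le2\nu_k$ and $q_k\le2$.

Otherwise $h\ge\Lambda\sqrt{gr}$, since $r\le T$. Before clipping, the initial estimate is unbiased with variance at most $16\Lambda^2/g$. Thus $\nu_1q_1\le\nu_1\mathbb Ee_1\le C\Lambda\sqrt g\le Ch$. Clipping cannot increase the error, so Lemma 2 gives condition 3 with $s^2=64\Lambda^2$. Lemma 3 then bounds the left side of (6) by $C(h+gr\Lambda^2/h)\le Ch$.

**Remaining epochs.** From epoch $k_*$ on, Lemma 2 and (3) give condition 3 with $s^2=64g^{-1}\sum_iv_i$, summed over the cohort. By Lemma 3 and (6), the cohort's expected regret after round one is at most $C(h+T\sum_iv_i/h)$. Summing over cohorts and using (3), Lemma 1 and $r\le N$,

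$$\mathbb E\mathcal R^+\le C\{Gh+T(N\sigma^2+rL^2)/h\}.$$

Our choice of $h$ satisfies $Gh^2\ge T(N\sigma^2+rL^2)$. Hence $\mathbb E\mathcal R^+\le CGh$, which is the stated bound. ∎

### A.3 Proof of Theorem 2

Fix an agent $i$. Note that $h\le H$ and $\theta\ge\sigma^2$.

**Cost of an alarm.** Suppose $L<\infty$. Consider a run from $k_{**}$ to the last epoch that satisfies Lemma 3 at level $h$, with total $\Gamma$. Let $\mathcal A_k$ be the event that $\Omega_k$ holds and epoch $k$ raises the alarm. On $\mathcal A_k$ the agent stays awake and $e_{k+1}=e_k$.

Apply Lemma 3 from epoch $k+1$, with every event equal to $\mathcal A_k$, level $H$, and $s^2=64\Lambda^2$. The later regret on $\mathcal A_k$ is at most $C\{\nu_kq_k+\mathbb P(\mathcal A_k)H\}$. The events $\mathcal A_k$ are disjoint, so the expected regret following them totals at most

$$C\{\Gamma+H\,\mathbb P(\text{alarm})\}.\tag{7}$$

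**Regular agents.** Apply Lemma 3 with $s^2=64v_i$ to the epochs $k_*\le k<k_{**}$, if there are any. Apply it again from $k_{**}$, with $\Omega_k$ the event of no alarm before epoch $k$. Starting from (6), both runs have $\Gamma\le C(h+Tv_i/h)$. If $L=\infty$, this accounts for all regret.

Otherwise we bound the probability of an alarm. The estimate $\widetilde\tau$ minimizes $t\mapsto\|Q_i(y_i-ta_i)\|^2$. So (2) gives

$$\frac{\|Q_i(y_i-\widetilde\tau a_i)\|^2}{n_k}\le\frac{\|Q_i(b_i+\varepsilon_i)\|^2}{n_k}\le X_k+2Z_k,$$

where $X_k=8\|w\|^2\|E\|_F^2/n_k^2$ and $Z_k=\|\varepsilon_i-E^\top w\|^2/n_k$. First,

$$\sum_{k\ge k_*}\mathbb EX_k\le\sum_{k\ge k_*}16\ell_iN\sigma^2/n_k\le8\ell_iN\sigma^2/r.$$

Next, condition on $\mathcal F_k$ and the actions of epoch $k$. Then $Z_k$ is an average of $n_k$ independent squares. By A2 and $\|w\|\le1$, each square has mean at most $2\sigma^2$ and variance at most $C\sigma^4$. Hence $\mathbb E(Z_k-2\sigma^2)_+\le C\sigma^2/\sqrt{n_k}$, which is summable in $k$.

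It follows that $\mathbb E\max_{k\ge k_*}(X_k+2Z_k)\le Cv_i$, and so $\mathbb P(\text{alarm})\le Cv_i/\theta$. Since $H/\theta=T/h$, (7) shows that the agent's expected regret is at most $C(h+Tv_i/h)$. By (3) and $h\ge\sigma\sqrt T$, the regular agents contribute at most $CNh$ in total.

**Irregular agents.** If $L\ge\sqrt T$, the agent's regret is at most $T=\phi(T)$. Suppose $L<\sqrt T$, and write $z=Q_ib_i$ and $n=n_k$. Call an epoch $k\ge k_{**}$ *masked* if the agent is awake, the epoch is informative, no alarm has occurred by its end, and $\|z\|^2>4\theta n$.

Condition on $\mathcal G_k$ with $\|z\|^2>4\theta n$. In an informative epoch,

$$\|Q_i(y_i-\widetilde\tau a_i)\|^2=\|z+Q_i\varepsilon_i\|^2-U^2/J\ge\|z\|^2+2\langle z,\varepsilon_i\rangle-8U^2/m_k.$$

In a masked epoch the left side is below $\|z\|^2/4$. So either $|\langle z,\varepsilon_i\rangle|>\|z\|^2/4$ or $U^2>m_k\|z\|^2/32$. Since $\sigma^2\le\theta<\|z\|^2/(4n)$, Chebyshev's inequality and Lemma 2 bound these probabilities by $4/n$ and $40/n$.

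Some epoch is therefore masked with probability at most $88/\sqrt T$. The regret after such an epoch, up to round $T$, has expectation at most $88\sqrt T$.

The expected regret before $k_{**}$ and the quantity $\nu_{k_{**}}q_{k_{**}}$ are both at most $CH$. This follows from (6) if $k_{**}=k_*$, and from $n_{k_{**}}<2\sqrt T$ otherwise.

Now let $\Omega_k$ be the event that neither an alarm nor a masked epoch precedes epoch $k$. For an awake agent, $\Omega_{k+1}\cap\mathcal V_k$ implies $\|z\|^2\le4\theta n$, which is a $\mathcal G_k$-measurable event. Lemma 2 thus gives condition 3 with $s^2=320\theta$. Lemma 3 yields $\Gamma\le C(H+h+T\theta/h)\le CH$.

Every later epoch follows either a masked epoch or one of the events $\mathcal A_k$. Adding (7), the agent's expected regret is at most $CH\le C\{\phi(T)+\sigma\sqrt T\}$.

There are at most $4r$ irregular agents in expectation, $r\le N$, and round one costs at most $N$. Summing proves the theorem. ∎

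### A.4 Proof of Theorem 3

We use Le Cam's method. The affinity of two laws is $\operatorname{Aff}(P,P')=\int\sqrt{dP\,dP'}$. By Cauchy–Schwarz, the two error probabilities of any test sum to at least $\operatorname{Aff}^2/2$.

Let $f$ be either the $N(0,s^2)$ density or the density $s^{-1}\cos^2\{\pi u/(2s)\}$ on $[-s,s]$. In both cases $\int\{(\sqrt f)'\}^2\le\pi^2/(4s^2)$. The square roots of $f(\cdot-\delta)$ and $f(\cdot+\delta)$ are therefore within $\pi\delta/s$ in $L^2$. So these two densities have affinity at least $1-5\delta^2/s^2$.

Suppose that, for some cohorts, the disturbances $b_{i,t}+\varepsilon_{i,t}$ in the first $n$ rounds are independent with density $f$. Give these cohorts independent, equally likely effects $\pm\delta$, where $\delta=\min(1,s/\sqrt{10gn})$.

Fix all signs but one. Changing the remaining sign leaves the policy's action kernels unchanged, and alters the conditional laws of at most $gn$ rewards. Integrating backwards over rounds, the two $n$-round histories have affinity at least $(1-5\delta^2/s^2)^{gn}\ge1/2$. Each action of that cohort up to round $n+1$ is thus wrong with average probability at least $1/16$.

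For $n\le T$, there are at least $n/2$ rounds from $2$ to $\min(n+1,T)$. Each such cohort therefore contributes at least $c\min(gn,s\sqrt{gn})$ to the average of $\mathbb E\mathcal R^+$. We apply this in three ways, replacing $L$ by $\sqrt{NT}$ if $L=\infty$.

1. For $\sigma>0$, take $B=0$, Gaussian noise, $s=\sigma$ and $n=T$. This gives $c\min(NT,\sigma\sqrt{GNT})$.
2. Take zero noise. Draw the entries of the first $r$ columns of $B$ independently from the cosine density with $s=L$, and set the rest to zero. With $n=r$, this gives $cG\phi(gr)$.
3. If $g=1$, fill the first $r$ rows in this way instead, and give the other agents zero effect. With $n=T$, this gives $cr\phi(T)$.

Every realization satisfies A1–A3, so in each case some fixed instance is at least as bad as the average. The largest of the three bounds is at least a third of their sum.

For the final statement, give all agents the same random row from construction 3. The rank is at most one. Each agent's own history has the same law as in construction 3, so each contributes $c\phi(T)$. ∎

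### A.5 Proof of Theorem 4

Fix an agent, and assume by symmetry that $\tau_i=\Delta>0$. In an epoch in which it is uncommitted, write $n=n_k$, $Q=Q_i$, $z=Qb_i$ and $u=z+Q\varepsilon_i$. Since $Qy_i=u+\frac\Delta2Q\xi$, for either sign we have

$$\langle\xi,Qy_i\rangle\pm\kappa\|Qy_i\|\ge\langle\xi,u\rangle\pm\kappa\|u\|+\tfrac\Delta2\|Q\xi\|(\|Q\xi\|-\kappa).\tag{8}$$

**Wrong commitments.** By Cauchy–Schwarz, any commitment requires $\kappa<\|Q\xi\|\le\sqrt n$. By (8), a wrong commitment then implies $\langle\xi,u\rangle+\kappa\|u\|<-2\kappa\sigma\sqrt n$.

Let $\hat z=z/\|z\|$, or $\hat z=0$ if $z=0$. Since $\|u\|\ge\|z\|+\langle\hat z,\varepsilon_i\rangle$, one of the following must hold:

$$\langle\xi,z\rangle<-\kappa\|z\|,\qquad\langle Q\xi+\kappa\hat z,\varepsilon_i\rangle<-2\kappa\sigma\sqrt n.$$

Given $\mathcal G_k$, the first has probability at most $e^{-\kappa^2/2}=(2T)^{-2}$ by Hoeffding's inequality. The second obeys the same bound given $\mathcal G_k$ and $\xi$, by sub-Gaussianity and $\|Q\xi+\kappa\hat z\|\le2\sqrt n$. There are at most $T$ epochs, so wrong commitments cost at most $\Delta$ in expectation.

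**Time to commit.** Suppose $n\ge16\kappa^2$, and let $s^2=\mathbb E(s_k^2\mid\mathcal F_k)$. Lemma 2 with $m=n/2$ shows that $\|Q\xi\|^2=4J\ge n/4$ with probability at least $7/8$. On that event, (8) forces a commitment whenever

$$\Delta n/16>|\langle\xi,u\rangle|+\kappa\|u\|+2\kappa\sigma\sqrt n.$$

We have $\langle\xi,u\rangle=2U$ and $\mathbb E(\|u\|^2\mid\mathcal F_k)\le ns^2$. So the right side has conditional mean at most $5\kappa s\sqrt n$. By Markov's inequality, the agent commits with conditional probability at least $3/4$ once $n\Delta^2\ge C\kappa^2s^2$.

If these conditions hold for all $n_k\ge n^*\ge1$, then the expected time before commitment is at most $Cn^*\sum_{j\ge0}2^j4^{-j}\le Cn^*$. For any agent we may take $n^*=C\kappa^2\Lambda^2/\Delta^2$. For a regular agent, Lemma 1 also allows

$$n^*=C\big(r+\kappa^2+\kappa^2\sigma^2/\Delta^2+\kappa\sigma\sqrt{N\ell_i}/\Delta\big).$$

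**Summation.** The expected regret before commitment is at most $C\Delta\min(T,n^*)$. For an irregular agent, this is at most $C\{\psi_i(\sigma)+\psi_i(L)\}$. For a regular agent, the better of the two choices of $n^*$ gives

$$C\big\{\psi_i(\sigma)+\min(\Delta r,\kappa^2L^2/\Delta)+\kappa^2+\kappa\sigma\sqrt{N\ell_i}\big\}.$$

The minimum in this display is at most $\kappa\phi(r)$. By Lemma 1 and Cauchy–Schwarz, $\mathbb E\sum_i\sqrt{N\ell_i}\le N\sqrt{2r}$. The expected number of irregular agents is at most $4r$. Summing over agents completes the proof. ∎
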